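# Worst-case order of continuous observers for time-varying systems with a single neutral direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Riccati observer estimates the state of any uniformly observable linear time-varying system of dimension $n$ with bounded coefficients, using $n(n+3)/2$ states. Reduced-rank observers use far fewer when only a few directions fail to contract. This paper shows that, in the worst case, a single such direction already forces a quadratic number of states. We consider deterministic observers that read the system coefficients on-line and depend continuously on their data. For $n\ge3$, every such observer of order less than $\lfloor n^2/4\rfloor$ fails on some uniformly observable, uniformly stable system with one neutral direction. This system depends on the observer and its initial state, and $2n$ states suffice for convergence from almost every initial state. We also locate a threshold. If areas contract exponentially without overshoot, a rank-one Riccati observer of order $2n$ converges globally. If any overshoot factor $\Gamma>1$ is allowed, more than $(n-1)^2/4096$ states are needed, on a class whose other constants depend on $n$ and $\Gamma$.

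## I. Introduction

Many estimation problems reduce to observing a linear time-varying (LTV) system whose matrices are built from measured signals, and are therefore known only as time goes on. Hamel and Samson [1] treat position estimation from direction or range measurements in this way. They establish uniform observability and obtain global exponential convergence from the Continuous Riccati Equation (CRE). The method is general, but the CRE adds $n(n+1)/2$ states to the estimate. They limit this cost by keeping the augmented state small, and they point out a cheaper observer, with a weaker guarantee, in one special case. This raises the question of when the CRE can be replaced by something much smaller without losing its guarantee.

In large dimension, the usual answer is that the cost should depend on the number of directions that do not contract. For noise-free dynamics, the rank of the Kalman covariance is asymptotically at most the number of non-negative Lyapunov exponents [2]. Filters and observers confined to these directions are analysed in [3]–[7]. Their convergence requires a favourable initial subspace, either generic or close to the dominant one. Other schemes supplement a low-rank covariance with an isotropic term or with inflation [8], [9]. The guarantees in [9] assume that few directions are unstable at each step. To our knowledge, it was not known whether some other design could remove these restrictions while keeping an order linear in $n$.

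We show that no deterministic continuous design can. Our counterexamples are single-output, input-free and uniformly stable. One solution stays bounded away from zero, and a complementary subspace decays exponentially. On such systems, an observer of order $2n$ converges from almost every initial state. Yet convergence on all of them from even one prescribed initial state needs at least $\lfloor n^2/4\rfloor$ states, about half the order of the Riccati observer. The bound covers nonlinear and time-varying observers.

The obstruction does not come from large transients. Suppose that areas are multiplied by at most $\Gamma\exp(-\gamma\tau)$ over any time interval of length $\tau$. The order needed is at most $2n$ for $\Gamma=1$, and quadratic in $n$ for every $\Gamma>1$. In the second statement the contraction rate and the observability constants depend on $n$ and $\Gamma$.

The proofs start from Lebesgue's covering theorem. Topological lower bounds for continuous encodings are classical [10], and quadratic bounds in bits are known for fast streaming regression [11]. Here no convergence rate is required and the observer keeps receiving informative measurements. Its uncertainty must therefore be renewed forever, by a system that preserves only one direction. We do this by maintaining many histories that the observer cannot tell apart, each with its own neutral direction.

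Section II gives the definitions and background. Section III presents two observers of linear order. Section IV states the lower bounds, and Section V concludes. The proofs are in the Appendix.

## II. Recalls

We use the following notation.

- $e_1,\dots,e_n$ is the canonical basis of $\mathbb R^n$. The Euclidean and spectral norms are written $|\cdot|$, and the Frobenius norm $|\cdot|_F$.
- Eigenvalues $\lambda_i$ of symmetric matrices and singular values $\sigma_i$ are listed in decreasing order.
- $\omega_r(M):=\sigma_1(M)\cdots\sigma_r(M)$ is the largest factor by which $M$ multiplies $r$-dimensional volumes. It is submultiplicative, and monotone on positive semidefinite (p.s.d.) matrices.
- For symmetric $X$, the matrix $X_+$ is obtained by setting the negative eigenvalues to zero.

### A. Uniform observability and Riccati observers

Consider the system
$$\dot x=A(t)x+u(t),\qquad y=C(t)x,\qquad x\in\mathbb R^n,\tag{1}$$
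with continuous input $u$ and transition matrix $\Phi(t,s)$. We assume that
$$|A|,\ |C|,\ |\dot A|,\ |\dot C|\le a,\tag{2}$$
and that the system is *uniformly observable*:
$$\frac1\delta\int_t^{t+\delta}\Phi^\top(s,t)C^\top(s)C(s)\Phi(s,t)\,ds\ \ge\ \mu I\qquad\forall t\ge0.\tag{3}$$
The Riccati observer
$$\dot{\hat x}=A\hat x+u+PC^\top(y-C\hat x),\qquad \dot P=AP+PA^\top-PC^\top CP+I,\tag{4}$$
with $P(0)>0$, then drives $\tilde x:=x-\hat x$ to zero exponentially [1, Section II].

### B. Contraction of volumes

Let $1\le m<n$, $\Gamma\ge1$, and let $\pi=(a,\delta,\mu,\gamma)$ be a list of positive constants. The class $\mathcal C_m(\Gamma,\pi)$ consists of the systems satisfying (2), (3) and
$$\omega_{m+1}(\Phi(t,s))\le\Gamma\exp(-\gamma(t-s))\qquad\forall t\ge s\ge0.\tag{5}$$
Thus at most $m$ singular values of $\Phi(t,s)$ fail to decay exponentially. We call $\Gamma$ the *overshoot*. We shall use the standard inequality [12]
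$$\omega_r(\Phi(t,s))\le\exp\int_s^t\sum_{i=1}^r\lambda_i\Big(\frac{A(\tau)+A^\top(\tau)}2\Big)d\tau.\tag{6}$$

**Definition 2.1.** System (1) has a *single neutral direction* if there are a solution $\xi$ of $\dot\xi=A\xi$, bounded and bounded away from zero, a bounded vector function $\psi$, and constants $K,\gamma>0$ such that
$$|\Phi(t,s)-\xi(t)\psi^\top(s)|\le K\exp(-\gamma(t-s))\qquad\forall t\ge s\ge0.\tag{7}$$

Such a system is uniformly stable. It has one zero Lyapunov exponent and $n-1$ negative ones. Applying (7) to $\xi(s)$ shows that $\psi^\top\xi=1$.

**Lemma 2.2.** *Let $|A|\le a$, and let $\xi$ solve $\dot\xi=A\xi$ with $1/c\le|\xi|\le c$. The following properties are equivalent, the constants in each being determined by $a$, $c$ and the constants in any other:*

1. *inequality (5) holds with $m=1$ for some $\Gamma,\gamma$;*
2. *for some $K,\gamma>0$, one has $\operatorname{dist}(\Phi(t,s)v,\mathbb R\xi(t))\le K\exp(-\gamma(t-s))|v|$ for all $v$ and $t\ge s\ge 0$;*
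3. *inequality (7) holds with a bounded $\psi$.*

The proof is in Appendix A.

### C. Continuous observers and their order

The *data* available to an observer are $d(t):=(A(t),C(t),u(t),y(t))$.

**Definition 2.3.** A *continuous observer of order $N$* consists of:

- a metric space $Z$ of covering dimension at most $N$, and an initial state $z(0)\in Z$;
- a deterministic evolution $z(t)=F_{t,s}(z(s),d|_{[s,t]})$, defined for all continuous data and continuous in them for the uniform norm;
- an estimate $\hat x(t)$, which is any function of $(t,z(t),d(t))$.

This includes forward complete equations $\dot z=f(t,z,d)$ on an $N$-dimensional manifold, with $f$ continuous and locally Lipschitz in $z$. Continuous jump maps at prescribed times are also allowed. Some regularity is necessary for the order to have a meaning, since a discontinuous rule can store a whole matrix in one real number.

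An observer *converges on a class* if $\tilde x(t)\to0$ for every system in the class, every $x(0)$ and every $u$. Let $N_m(n,\Gamma)$ be the least $N$ such that, for every $\pi$ and every output dimension, some continuous observer of order $N$ converges on $\mathcal C_m(\Gamma,\pi)$. The observer may be tuned to $\pi$. By (4), $N_m(n,\Gamma)\le n(n+3)/2$.

The only topological fact needed is classical.

**Lemma 2.4.** *A continuous map from an $(N+1)$-dimensional cube to a metric space $Z$ of covering dimension at most $N$ takes the same value at two points of opposite faces.*

Otherwise, the images of opposite faces would be disjoint compact sets. The open sets obtained by removing from $Z$ the image of one face of each pair would then cover $Z$. Refine this cover to multiplicity at most $N+1$ and pull it back to the cube. This contradicts Lebesgue's theorem [13]: if no member of a finite open cover of the cube meets two opposite faces, then some point lies in $N+2$ members.

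## III. Observers of linear order

### A. Contraction without overshoot

We replace the matrix $P$ by $I+S$, where $S$ is p.s.d. of rank at most $m$. Fix constants $h,c>0$. Between the sampling times $t_j=jh$, let
$$\dot{\hat x}=A\hat x+u,\qquad \dot S=AS+SA^\top.\tag{8}$$
At each $t_j$, $j\ge1$, use the current data to compute
$$\begin{aligned}
P^-&=S+\exp\big(h(A+A^\top)+ch^2I\big),& \bar P&=\big((P^-)^{-1}+C^\top C\big)^{-1},\\
\hat x^+&=\hat x+\bar PC^\top(y-C\hat x),& S^+&=\big(\bar P/\lambda_{m+1}(\bar P)-I\big)_+ .
\end{aligned}\tag{9}$$
The rank of $S$ never exceeds $m$. This is therefore a continuous observer of order $(m+1)n-m(m-1)/2$, which equals $2n$ for $m=1$.

Matrices of this form are used in [8], and the truncation resembles Frequent Directions [14]. Rounding the short axes of an ellipsoid up to its $(m+1)$-th axis goes back to Douady and Oesterlé [15].

**Theorem 3.1.** *For all $n,m,\pi$ there are $h,c>0$ such that, on $\mathcal C_m(1,\pi)$ and from every initial state, the observer (8)–(9) satisfies*
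$$|\tilde x(t)|\le K\exp\Big(-\frac{\gamma(t-s)}{2(m+1)}\Big)|\tilde x(s)|\qquad\forall t\ge s\ge0,$$
*where $K$ depends only on $n,m,\pi$ and $|S(0)|$.*

The proof is in Appendix B.

### B. Convergence from almost every initial state

With overshoot, a low order is still possible if some initial states are given up. Consider the observer of order $2n$
$$\dot\ell=A\ell,\qquad\dot{\hat x}=A\hat x+u+\ell\ell^\top C^\top(y-C\hat x).\tag{10}$$
It is a simple instance of the idea used in [3], [5], [6], included here for comparison.

**Lemma 3.2.** *Suppose that (1) satisfies (2), (3) and has a single neutral direction. Then (10) gives $\tilde x\to0$ exponentially whenever $\ell(0)$ lies outside the hyperplane $\psi(0)^\perp$.*

The proof is in Appendix C.

## IV. Quadratic lower bounds

### A. Sums that an observer cannot distinguish

Lemma 2.4 gives two inputs that lead to the same observer state, with little control over their difference. Repeating it and adding the inputs gives much more: approximately, a whole ball in a linear subspace of codimension $N$. In this sense a nonlinear continuous memory does no better than $N$ linear functionals.

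**Lemma 4.1.** *Let $\mathcal P$ be a Euclidean space of dimension $D>N$, and let $0<\varepsilon<1$. There is an integer $L=L(D,N,\varepsilon)$ with the following property.*

*Let $Z$ be a metric space of covering dimension at most $N$, let $z_0\in Z$ and $\rho>0$, and consider a recursion $z_j=F_j(z_{j-1},p_j)$ that is continuous in $p_j\in\mathcal P$. Then there are a state $z_*$ and a subspace $\mathcal H\subset\mathcal P$ of codimension $N$ such that, for each $w\in\mathcal H$ with $|w|\le\rho$, some inputs $p_1,\dots,p_L$ satisfy*
$$z_L=z_*,\qquad\Big|\sum_jp_j-w\Big|\le\varepsilon\rho,\qquad\sum_j|p_j|\le2D^3\rho .$$

The proof is in Appendix D.

### B. Arbitrarily small overshoot

**Theorem 4.2.** *For every $n\ge2$ and every $\Gamma>1$ there is a list $\pi=\pi(n,\Gamma)$ with the following property. For each continuous observer of order*
$$N\le\frac{(n-1)^2}{4096},$$
*some smooth single-output system in $\mathcal C_1(\Gamma,\pi)$, with $u=0$ and a single neutral direction, has a bounded trajectory on which*
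$$\limsup_{t\to\infty}|x(t)-\hat x(t)|\ge\tfrac12.\tag{11}$$

The proof is in Appendix F. A subspace of matrices with small relative codimension nearly contains most of the matrices $e_le_i^\top$. By Lemma 4.1, one can therefore apply a rank-one shear from $e_i$ towards $e_l$ without revealing $i$ or $l$. A later measurement reveals $i$, but $l$ remains unknown, and the process starts again.

Such a shear is compatible with contraction of areas. A shear of size $\kappa$, applied gradually together with a uniform contraction by $\exp(-1)$, contracts areas if $\kappa<4$. It produces a unit component along $e_l$ when $\kappa=\exp(1)$. Both can be achieved because $\exp(1)<4$.

### C. Overshoot depending on the dimension

A different construction gives a much larger constant.

**Theorem 4.3.** *For every $n\ge3$ there are $\Gamma=\Gamma(n)$ and $\pi=\pi(n)$ with the following property. For each continuous observer of order*
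$$N<\lfloor n^2/4\rfloor,$$
*some smooth single-output system in $\mathcal C_1(\Gamma,\pi)$, with $u=0$ and a single neutral direction, has a bounded trajectory satisfying (11).*

The proof is in Appendix G.

### D. Consequences

Since $\omega_{m+1}\le\omega_2^{(m+1)/2}$, both lower bounds extend to every $m$. Together with Theorem 3.1 and (4), this gives the following.

**Corollary 4.4.** *Let $1\le m<n$. Then*
$$N_m(n,1)\le(m+1)n-\frac{m(m-1)}2,$$
*whereas, for every $\Gamma>1$,*
$$\frac{(n-1)^2}{4096}<N_m(n,\Gamma)\le\frac{n(n+3)}2.$$
*If $n\ge3$ and $\Gamma$ is large enough in terms of $n$, then $N_m(n,\Gamma)\ge\lfloor n^2/4\rfloor$.*

*Remarks:*

- Lemma 3.2 applies to every system in Theorems 4.2 and 4.3. For $n\ge9$ one has $2n<\lfloor n^2/4\rfloor$, so no continuous redesign of (10) of the same order can remove its exceptional initial states. Adding a prescribed dither signal does not help, since time-varying observers are covered.
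- A deterministic continuous ensemble filter with $M$ members and $s$ auxiliary scalars has order at most $Mn+s$. To converge on the class of Theorem 4.3 it needs $Mn+s\ge\lfloor n^2/4\rfloor$, whatever inflation or localization it uses.
- The order of the quantifiers matters. If one system is known in advance, its gain can be precomputed and $n$ states suffice. Also, $\pi$ degenerates in Theorem 4.2 as $\Gamma\to1$. No jump at $\Gamma=1$ is claimed for fixed $\pi$.

## V. Concluding remarks

For deterministic continuous observers, the number of non-contracting directions does not control the order needed for guaranteed convergence. With a single neutral direction, the full Riccati observer is already optimal within a factor tending to two. Two ways of recovering a linear order are to require contraction without overshoot and to accept an exceptional set of initial states.

These are worst-case results over classes of systems. They give no lower bound for randomized observers, or for structured families such as the positioning models of [1]. The constant $1/4096$ has not been optimized, and Theorem 4.2 exceeds $2n$ only for $n$ in the thousands. We do not know whether the constant $1/4$ holds for every $\Gamma>1$.

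## Appendix

### A. Proof of Lemma 2.2

Let $v(t)$ solve $\dot v=Av$, and write $v=\alpha\xi+w$ with $w\perp\xi$. The area spanned by $v$ and $\xi$ is $|w||\xi|$, so 1 implies 2.

Differentiating $\alpha=\xi^\top v/|\xi|^2$ gives
$$\dot\alpha=\xi^\top(A+A^\top)w/|\xi|^2.$$
Under 2, $\alpha(t)$ therefore converges exponentially. Its limit is a linear function $\psi^\top(s)v(s)$ of $v(s)$, with $\psi$ bounded. This gives 3.

Under 3, $\sigma_1(\Phi(t,s))$ is bounded and $\sigma_2(\Phi(t,s))\le K\exp(-\gamma(t-s))$. This gives 1. ∎

### B. Proof of Theorem 3.1

Put $\Phi_j=\Phi(t_j,t_{j-1})$, $C_j=C(t_j)$, $P_j=I+S(t_j^+)$ and $s_j=\lambda_{m+1}(\bar P_j)$.

Both $\Phi_j\Phi_j^\top$ and $\exp(h(A+A^\top)(t_j))$ equal $I+h(A+A^\top)(t_j)+O(h^2)$. Hence there is $c=c(a)$ such that, for $h\le1$, each is at most $\exp(ch^2)$ times the other. By (8) and (9),
$$\Phi_jP_{j-1}\Phi_j^\top\le P_j^-\le\exp(2ch^2)\,\Phi_jP_{j-1}\Phi_j^\top,\qquad \bar P_j/s_j\le P_j\le\bar P_j/s_j+I.\tag{12}$$

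*Boundedness of $P_j$.* Since $P_j^-\ge\exp(-2a)I$, we have $\bar P_j\ge s_*I$ with $s_*=(\exp(2a)+a^2)^{-1}$. Thus $P_j\le2\bar P_j/s_*$, and
$$P_j^{-1}\ge\frac{s_*}2\Big(\exp(-2ch^2)\,\Phi_j^{-\top}P_{j-1}^{-1}\Phi_j^{-1}+C_j^\top C_j\Big).\tag{13}$$
The integrand of (3) is Lipschitz. For small $h$, its Riemann sums over $\lceil\delta/h\rceil$ samples are therefore at least $\delta\mu I/2$. Iterating (13) over that many samples bounds $P_j^{-1}$ below, uniformly in $j$. The first term of (13) handles the initial samples. Hence $I\le P_j\le p_MI$ for a constant $p_M$.

*Decay.* Let $V_j=\tilde x^\top P_j^{-1}\tilde x$ at time $t_j^+$. The update gives $\tilde x^+=\bar P_j(P_j^-)^{-1}\tilde x^-$. Since $\bar P_j\le P_j^-$, (12) yields
$$V_j\le s_j\,(\tilde x^{+})^\top\bar P_j^{-1}\tilde x^+\le s_j\,(\tilde x^{-})^\top(P_j^-)^{-1}\tilde x^-\le s_jV_{j-1}.$$
The matrices $P_j$ and $\bar P_j/s_j$ have the same $m+1$ largest eigenvalues. Choose $h$ so that also $2(m+1)ch\le\gamma$. Then (12) and (5), with $\Gamma=1$, give
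$$s_j^{m+1}\omega_{m+1}(P_j)=\omega_{m+1}(\bar P_j)\le\exp(-\gamma h)\,\omega_{m+1}(P_{j-1}).$$
Multiplying these inequalities, we obtain
$$s_{i+1}\cdots s_j\le p_M\exp\Big(-\frac{\gamma(t_j-t_i)}{m+1}\Big).$$
This proves the estimate at sampling times. Between them, $\dot{\tilde x}=A\tilde x$ with $A$ bounded. ∎

### C. Proof of Lemma 3.2

By (7), $\ell$ is bounded and bounded away from zero. Write $\tilde x(0)=r(0)+\alpha(0)\ell(0)$ with $\psi^\top(0)r(0)=0$. Then $r(t)=\Phi(t,0)r(0)$ decays exponentially, and $\tilde x=r+\alpha\ell$, where
$$\dot\alpha=-|C\ell|^2\alpha-\ell^\top C^\top Cr.$$
By (3), $\int_t^{t+\delta}|C\ell|^2\ge\delta\mu\inf|\ell|^2>0$. Hence $\alpha\to0$ exponentially. ∎

### D. Proof of Lemma 4.1

Set
$$R=\lceil D^5/\varepsilon^2\rceil,\qquad r=2D^{3/2}\rho/R,\qquad L=R(D-N)+1.$$
Divide the first $L-1$ steps into $R$ rounds of $D-N$ steps. We choose, in order, pairs $p_j^\pm$ that lead from $z_{j-1}$ to the same state $z_j$, and write $v_j=p_j^+-p_j^-$.

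At step $j$, at most $D-N-1$ differences have been chosen in the current round. Take an $(N+1)$-dimensional subspace orthogonal to them, and a centred cube of side $r$ in it. Lemma 2.4 gives a pair with
$$|p_j^\pm|\le r\sqrt D/2,\qquad r\le|v_j|\le r\sqrt D.$$
Take $p_L=-\frac12\sum_{j<L}(p_j^++p_j^-)$ as the last input. Every choice of signs now leads to the same final state $z_*$. The sum of the inputs is $\sum\tau_jv_j$, with $\tau_j=\pm\frac12$ at our disposal. The sum of their norms is at most $RD\,r\sqrt D=2D^3\rho$.

Let $\Sigma=\sum v_jv_j^\top$. Then $\Sigma\ge r^2\Pi$, where $\Pi$ is a sum of $R$ orthogonal projectors of rank $D-N$. The eigenvalues of $\Pi$ are at most $R$, so
$$R(D-N)=\operatorname{tr}\Pi\le R(D-N-1)+(N+1)\lambda_{D-N}(\Pi).$$
Thus $\lambda_{D-N}(\Sigma)\ge r^2R/D$. Let $\mathcal H$ be spanned by the $D-N$ leading eigenvectors of $\Sigma$.

If $w\in\mathcal H$ and $|w|\le\rho$, then $w=\Sigma g$ with $|g|\le D\rho/(r^2R)$. Hence $w=\sum\theta_jv_j$, where $\theta_j=v_j^\top g$ satisfies $|\theta_j|\le\frac12$. We finish by the usual random rounding. For independent $\tau_j\in\{\pm\frac12\}$ with means $\theta_j$,
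$$\mathbb E\Big|\sum\tau_jv_j-w\Big|^2\le\frac{RD\cdot r^2D}4=\frac{D^5\rho^2}R\le\varepsilon^2\rho^2.$$
Some choice of signs therefore satisfies the required bound. ∎

### E. Conventions for the two constructions

Fix a smooth $\varphi\ge0$ of integral one with compact support in $(0,1)$. A *move* occupies a time interval $[j,j+1]$, on which
$$A(t)=\varphi(t-j)M,\qquad C(t)=\varphi(t-j)c^\top,\qquad u=0.$$
We use two kinds.

- A *dynamic move* has $c=0$ and multiplies $x$ by $\exp M$. Since $y=0$, the next observer state is independent of $x$ and continuous in $M$.
- A *measurement* has $M=0$. The next observer state depends on $x$ only through $c^\top x$.

By polar decomposition, two dynamic moves realize any matrix of positive determinant. Their parameters stay bounded when that matrix ranges over a compact set of such matrices.

A *candidate* is an initial condition $x(0)$ together with a finite list of moves. Its *value* is the resulting state $x$. Candidates of equal length are *confused* if they lead to the same observer state. They then receive the same estimate, because the data vanish at integer times.

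Moves will be grouped in *cycles* of fixed length, with bounded parameters, so that (2) holds. To obtain (3) with uniform constants, it suffices to check the following for some fixed $r$:

**(O)** The parameters of $r$ consecutive cycles lie in a compact set, on which zero output implies zero state.

Indeed, the Gramian over these cycles is then uniformly positive by continuity. Every interval as long as $r+1$ cycles contains $r$ complete ones, and $A$ is bounded.

### F. Proof of Theorem 4.2

Let $k=\lfloor n/2\rfloor$, $q=\lceil k/2\rceil$ and $D=kq$. Then $N\le k^2/1024<D$. Let $L$ be given by Lemma 4.1 for $\varepsilon=1/200$. An integer $J$ will be chosen in Step 4.

Fix two disjoint groups of $k$ coordinates, called *source* and *target*. Their roles are exchanged after each cycle. We maintain the following property at the start of each cycle.

**(H)** There are a set $\mathcal I$ of $q$ source indices and $2q$ confused candidates, one with value within $1/4$ of each vector $\pm e_i$, $i\in\mathcal I$.

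At time zero, take the initial conditions $\pm e_i$ themselves.

*Step 1: the cycle.* Let $\mathcal P$ be spanned by the matrices $E_{li}=e_le_i^\top$, with $l$ a target index and $i\in\mathcal I$. Equip it with the Frobenius norm. Any product of two elements of $\mathcal P$ is zero, so successive moves $p_j\in\mathcal P$ have the combined effect $I+\sum p_j$.

The cycle begins with $J$ *stages*. Each consists of the $L$ moves of Lemma 4.1, with $\rho=4/J$, followed by the move $M=-I/J$. The observer state at the end of a stage does not depend on the vector $w$ chosen in that stage. We therefore obtain subspaces $\mathcal H_1,\dots,\mathcal H_J$ of codimension $N$ that do not depend on these choices or on the candidate.

The cycle continues with a measurement of each coordinate outside the target group. A last move divides those coordinates by $100$.

*Step 2: choice of a parent.* Let $\Pi_s$ be the orthogonal projector of $\mathcal P$ onto $\mathcal H_s$, and put $d_s(l,i)=|E_{li}-\Pi_sE_{li}|_F$. The $E_{li}$ form an orthonormal basis, so $\sum_{l,i}d_s(l,i)^2=N$. Hence some $i\in\mathcal I$ satisfies
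$$\sum_l\frac1J\sum_sd_s(l,i)^2\le\frac Nq\le\frac k{512}.$$
Fewer than $k/2$ terms of the outer sum exceed $1/256$. By the Cauchy–Schwarz inequality, there is a set $\mathcal I'$ of $q$ target indices such that
$$\frac1J\sum_sd_s(l,i)\le\frac1{16}\qquad\forall l\in\mathcal I'.\tag{14}$$

The two candidates near $\pm e_i$ are at least $3/2$ apart. Choose as *parent* one whose value $x$, at the start of the cycle, is at least $3/4$ from the estimate. It satisfies
$$|x_i|\ge\tfrac34,\qquad|x|\le\tfrac54,\qquad |x|/|x_i|\le\sqrt{10/9}<1.06.$$

*Step 3: the new candidates.* Fix $l\in\mathcal I'$ and a sign. Abbreviate $d_s=d_s(l,i)$, and set
$$V_s=\frac{\Pi_sE_{li}}{1+d_s},\qquad\kappa=\pm\frac{\exp(1)}{x_i},\qquad\text{so that }|\kappa|<3.63.$$
We have $\sigma_1(\Pi_sE_{li})\le1$. Since $E_{li}$ has rank one, we also have $\sigma_2(\Pi_sE_{li})\le d_s$. Therefore
$$|V_s|_F\le1,\qquad\sigma_1(V_s)+\sigma_2(V_s)\le1,\qquad|V_s-E_{li}|_F\le2d_s.\tag{15}$$
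Extend the parent by choosing $w=\kappa V_s/J\in\mathcal H_s$ in stage $s$. The sum $W_s$ of the $L$ inputs of that stage satisfies
$$|W_s-\kappa V_s/J|_F\le0.02/J.\tag{16}$$

This defines $2q$ candidates, which are confused after the $J$ stages. Their coordinates outside the target group all equal $\exp(-1)$ times those of $x$. They therefore remain confused until the end of the cycle.

Write $x=x'+x''$, where $x''$ is the target component, so that $|x''|\le1/4$. The final value of the new candidate is
$$\exp(-1)\Big(\frac{x'}{100}+x''+\sum_sW_sx\Big).$$
Now $\exp(-1)\kappa E_{li}x=\pm e_l$. By (14)–(16), the distance of the final value from $\pm e_l$ is at most
$$\exp(-1)\,(0.0125+0.25+0.025)+\frac{1.06}8<\frac14.$$
Thus (H) holds again, with $\mathcal I'$ in place of $\mathcal I$.

Each parent extends the preceding one. Together they define a single system and a single trajectory. Its error is at least $3/4$ at the start of every cycle, which gives (11). Its norm lies in $[3/4,5/4]$ at these times, so it is bounded and bounded away from zero at all times.

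*Step 4: contraction of areas.* The matrix $W_s$ maps source coordinates to target coordinates. The nonzero eigenvalues of its symmetric part are therefore the nonzero numbers $\pm\sigma_j(W_s)/2$. By (15) and (16), $\sigma_1(W_s)+\sigma_2(W_s)\le3.7/J$. Applying (6) to the constant matrix $W_s-I/J$, we find that a complete stage satisfies
$$\omega_2\big(\exp(W_s-I/J)\big)\le\exp\Big(\frac{1.85-2}J\Big)=\exp(-0.15/J).$$

Over any part of a stage, $\int|A|\le(8D^3+1)/J$ by Lemma 4.1. Such a part multiplies areas by at most $\exp(2(8D^3+1)/J)$. The moves outside the stages never increase norms.

Successive stages start at most $L'=L+n+2$ time units apart. An interval of length $\tau$ thus contains at least $\tau/L'-2$ complete stages, and meets at most two others. Consequently
$$\omega_2(\Phi(t+\tau,t))\le\exp\Big(\frac{32D^3+5}J\Big)\exp\Big(-\frac{0.15\,\tau}{JL'}\Big).$$
Choose $J$ so that the first factor is at most $\Gamma$. This proves (5), and Lemma 2.2 gives the single neutral direction.

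*Step 5: observability.* Suppose that a solution has zero output during two cycles. The first cycle shows that its coordinates outside the target group vanish. The shears then have no effect on it, and its target coordinates are merely rescaled. The second cycle measures these coordinates, so the solution is zero. This argument holds for arbitrary shears, so (O) is satisfied. All constants depend only on $n$ and $\Gamma$, since $N$ may be taken equal to its largest allowed value. ∎

### G. Proof of Theorem 4.3

Let $k=\lfloor n/2\rfloor$ and $p=n-k\ge2$, so that $N<kp$. Call the first $k$ coordinates the *queue* and the other $p$ *auxiliary*. At the start of each cycle we maintain $k$ confused candidates with values exactly $e_1,\dots,e_k$. At time zero these are the initial conditions.

*Step 1: the cycle.* It has four parts.

**(a) Hidden choice.** Consider the dynamic moves whose matrix is zero outside its lower-left $p\times k$ block, that block having entries in $[0,1]$. By Lemma 2.4, two such matrices $M',M''$ on opposite faces of this cube lead to the same observer state. Follow either by the move $-M''$. The combined effect is $I+W$ or $I$, where $W=M'-M''$. The entries of $W$ lie in $[-1,1]$, and one has modulus one.

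Choose $i\le k$ maximizing $3^{-j}|We_j|$ over $j\le k$. Then
$$|We_i|\ge3^{-k},\qquad\sum_{j<i}|We_j|\le\tfrac12|We_i|.\tag{17}$$
Extend all $k$ candidates with the effect $I$; we say that they *wait*. Also extend a copy of candidate $i$ with the effect $I+W$; we say that it *jumps*. These $k+1$ candidates are confused.

**(b) Normalization.** Choose a rotation $R$ of the auxiliary space taking $We_i/|We_i|$ to $e_{k+1}$. Apply to all candidates the matrix
$$(I-e_ie_{k+1}^\top)\operatorname{diag}\big(I_k,\ R/|We_i|\big).$$
Their values become $e_1,\dots,e_{k+1}$.

**(c) Deletion.** In odd-numbered cycles, set $j=1$. In even-numbered cycles, let $e_j$ be a value nearest to the current estimate. The other values are then at least $\sqrt2/2$ from the estimate.

Discard candidate $j$. Move coordinate $j$ to position $k+1$, keeping the other coordinates in order. Change its sign if necessary to obtain determinant one. We say that this entry is *deleted*. Then multiply all auxiliary coordinates by a constant $\epsilon>0$, chosen in Step 3. The remaining candidates have values $e_1,\dots,e_k$.

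**(d) Measurements.** Measure each auxiliary coordinate, and the sum of the queue coordinates. Every remaining candidate gives $0$ for the former and $1$ for the latter, so they stay confused.

Every candidate extends one from the preceding cycle. By König's lemma there is an infinite chain of candidates. It defines a system and a trajectory $\xi$, which is a basis vector at the start of each cycle. The even-numbered cycles give (11).

Every queue entry is deleted within $2k$ cycles, because the first entry is deleted every other cycle. The chain is never discarded, so it jumps at least once in any $2k$ consecutive cycles.

*Step 2: the other solutions of this system.* Call the position occupied by $\xi$ *active*. Let $v$ have zero auxiliary part at the start of a cycle. After (b), its first $k+1$ coordinates are
$$(v,\,0)\ \text{ if the chain waits},\qquad\big(v-\beta(v)e_i,\ \beta(v)\big)\ \text{ if it jumps},\tag{18}$$
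where
$$\beta(v)=\frac{(We_i)^\top Wv}{|We_i|^2}.$$
In a jump, $i$ is the old active position. By (17), $\beta(e_i)=1$ and $\sum_{j<i}|\beta(e_j)|\le1/2$.

Consider first the same cycle matrices with $\epsilon$ replaced by $0$. After one cycle, every solution has zero auxiliary part, and (18) applies from then on. A jump places the active position at the end of the queue, and waiting appends zeros behind it. After the next jump, therefore, all entries behind the active position are always zero.

Let $b$ be the largest modulus of the inactive queue entries. At any later jump, the old active entry becomes inactive and takes the value
$$v_i-\beta(v)=-\sum_{j<i}\beta(e_j)v_j,$$
of modulus at most $b/2$. All other inactive entries keep their values until they are deleted. Thus $b$ never increases, and it is at least halved every $2k$ cycles.

*Step 3: contraction.* For $0\le\epsilon\le1$, the cycle matrices are bounded in terms of $n$ alone. By Step 2 there is $H=H(n)$ such that, for $\epsilon=0$, any $H$ consecutive cycles map every $v$ to within $|v|/4$ of the line $\mathbb R\xi$.

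The product of these $H$ matrices changes by $O(\epsilon)$ when $\epsilon$ is restored, uniformly over all the choices in Step 1. Fix $\epsilon=\epsilon(n)>0$ so that the distance is at most $|v|/2$. Since $\xi$ is a solution, the distance of any solution to $\mathbb R\xi$ is then at least halved every $H$ cycles. Lemma 2.2 gives (5) and the single neutral direction, with constants depending only on $n$.

*Step 4: observability.* Suppose that a solution $v$ has zero output during $4k+1$ cycles. Its auxiliary part vanishes at the end of each, so (18) applies from the second cycle on. Since $\epsilon>0$, each deleted entry is zero.

A jump occurs in one of the cycles $2,\dots,2k+1$. Every inactive queue entry present at the end of that cycle keeps its value until it is deleted, within $2k$ further cycles. All these entries are therefore zero. The measured sum shows that the active entry is zero too. Since the transition matrices are invertible, $v\equiv0$.

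This argument uses only closed conditions on the bounded parameters of the moves, and one of finitely many patterns of waits, jumps and deletions. Hence (O) holds, with constants depending only on $n$. ∎
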